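\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\Loc}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{fact}{Fact}[section]
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A fault threshold for bias estimation and consensus in time-varying double integrator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of biased relative position sensors can be calibrated from an odd cycle that appears only briefly, provided the biases stay constant. This article proves that such a calibration can survive a constant rate of new faults for a time exponential in the number $n$ of agents. The graph is undirected, switches independently of the faults, is connected over every window of length $T$, and is non-bipartite over an initial interval. Each bias jumps at Poisson times with rate at most $\rho/T$, and each exchanged pair of readings is corrupted independently with probability at most $\rho$. The faults are unannounced and their sizes are adversarial. For $\rho$ below an absolute, though very small, constant $\rho_0$, we give a distributed estimator that uses polynomial memory and reliable neighbor communication. In the absence of other noise, it returns an agent's bias exactly at any time $t\ge 3nT$, except with probability $\rho/\rho_0+(t/nT)(\rho/\rho_0)^{n/128}$. The order of the first term and of the exponent cannot be improved. Bounded noise and drift are also covered. If the adversary cannot foresee future faults, the estimator yields practical consensus of disturbed double integrators, with an accuracy independent of the fault sizes. The main tool is a bound on the number of minimal cuts in the space-time graph of an arbitrary jointly connected network.
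\end{abstract}

\section{Introduction}

The double integrator is the standard model for vehicles and feedback linearized mechanical systems. Consensus in networks of such agents is well understood when relative positions are measured accurately \cite{ren}. Sensor offsets can leave a residual disagreement or set the entire formation in motion \cite{himani,marina}.

When each agent carries one sensor, the network itself can identify the offsets, because the two readings taken across an edge add up to $b_i+b_j$. Shi, De Persis, Tesi and Monshizadeh \cite{shi} showed that, on a fixed connected graph, these sums determine constant biases exactly when the graph is non-bipartite. Sinha, Sukumar and Sinhmar \cite{source} considered double integrators on jointly connected graphs. Building on initial excitation \cite{roy}, they proposed an adaptive controller for which odd cycles are needed only during an initial interval.

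This saving relies on constant biases, whereas real sensors acquire new offsets in service. Once the graph is bipartite, raising the biases on one side and lowering them equally on the other changes none of the sums. Every change in a single bias has a component in this invisible direction, and in a large network such changes occur all the time. The value of initial excitation therefore depends on how long a calibration can be made to last. With $\rho$ jumps per sensor per connectivity window, we show that estimators linear in the sums can lose it within $O(n^2/\rho)$ windows. We then show that, for small $\rho$, the best lifetime that can be guaranteed is $\rho^{-\Theta(n)}$ windows.

The closest results on bias estimation do not cover this situation. The $\ell_1$ method of \cite{shi} works on a fixed bipartite graph when fewer than half of the sensors are biased. Here every sensor eventually changes many times, and each window contains a number of faults proportional to $n$. Time-varying biases are treated in \cite{shi2} when they are generated by linear exosystems. The recent theory of inconsistent measurements in \cite{marina} assumes constant offsets.

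Our approach borrows from fault-tolerant memories, since the sums $b_i+b_j$ are the checks of a real-valued repetition code. Decoding in space-time over a moving window, and proving a threshold by counting error patterns, are ideas of Dennis, Kitaev, Landahl and Preskill \cite{dklp}. Irreducible patterns are counted by following violated checks in \cite{dkp}, and asynchronous or local decoding on lattices is studied in \cite{doriguello,lake}. These works repeat a fixed set of bounded-degree checks. A jointly connected network may have unbounded degrees and may be rewired completely in every window. General bounds on the number of minimal cuts require short generating cycles \cite{timar}, uniform transience, or a percolation estimate known beforehand \cite{est}. None of these is given here, so a new count is needed.

The contributions of this article are the following.
\begin{itemize}
\item A threshold theorem for tracking biases under independently occurring jumps and outliers of arbitrary size (Theorem~\ref{thm:main}). The threshold does not depend on $n$, on the degrees, or on the switching pattern. One transient odd cycle suffices, even with faults occurring while it is present.
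\item A practical consensus law for disturbed double integrators whose accuracy does not depend on the fault sizes, provided these do not anticipate future faults (Theorem~\ref{thm:cons}).
\item An exponential bound, with an absolute base, on the number of minimal cuts in the space-time graphs used by the estimator (Proposition~\ref{prop:count}).
\item Lower bounds that match the order of the error probability, the lifetime exponent and the growth of the error under drift, and that rule out linear estimators (Proposition~\ref{prop:limits}).
\end{itemize}
The results concern scaling in $n$. The constants obtained are far too conservative for design. The agents need labels, a common clock, knowledge of $n$ and $T$, and messages of polynomial size.

Section II collects notation and graph facts, and Section III states the problem. Section IV presents the controller, the estimator and the main theorems. Section V proves the counting bound and the lower bounds. Section VI gives an example, and Section VII concludes.

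\section{Preliminaries}

\subsection{Notation}
The agents form the set $\V=\{1,\ldots,n\}$, with $n\ge3$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. The function $\sgn$ acts on each coordinate, with $\sgn 0=0$. For a fixed $T>0$, \emph{window} $r\ge1$ is the interval $((r-1)T,rT]$. We put $L=nT$.

\subsection{Graph Theory}
\begin{defn}
A \emph{contact} $(\{i,j\},s)$ is a time $s$ at which agents $i$ and $j$ measure each other and exchange data. The set of all contacts is the \emph{schedule}.
\end{defn}

\begin{assum}\label{as:graph}
The schedule is deterministic, but unknown to the agents. Contact times are distinct and are not multiples of $T$, and a pair has at most one contact per window. The contacts of each window form a connected graph on $\V$. The contacts of the first $n$ windows together form a non-bipartite graph.
\end{assum}

\begin{rem}
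The graphs of \cite{source} are undirected, uniformly jointly connected, and jointly non-bipartite over an initial interval. Choose $T$ at least as large as the connectivity period, with $nT$ covering that interval. Letting each pair make one contact in every window in which it is linked then gives Assumption~\ref{as:graph}. No dwell time or degree bound is imposed.
\end{rem}

\begin{defn}
For a vertex set $S$ of a finite connected graph, $\partial S$ is the set of edges with exactly one end in $S$. We call $S$ an \emph{$(x,x')$-bond} if $x\in S$, $x'\notin S$, and both $S$ and its complement $S^c$ induce connected subgraphs.
\end{defn}

\subsection{Fundamental Results}
Two elementary properties of bonds will be used.
\begin{prop}\label{prop:bond}
The following hold in a finite connected graph.
\begin{enumerate}
\item[(i)] If $S$ is a bond and $\partial S'\subseteq\partial S$, then $S'$ is empty, $S$, $S^c$, or the whole vertex set.
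\item[(ii)] If $K$ is connected, $x\in K$ and $x'\notin K$, then there is an $(x,x')$-bond $S\supseteq K$ such that every edge of $\partial S$ has an end in $K$.
\end{enumerate}
\end{prop}
\begin{proof}
In (i), membership in $S'$ is constant on $S$ and on $S^c$. For (ii), delete $K$ and let $S^c$ be the component of $x'$. Each component left by the deletion is adjacent to $K$ and to no other component.
\end{proof}

\section{Bias Estimated Consensus under Recurring Faults}

Agent $i$ has position $q_i\in\R^m$ and obeys
\begin{equation}\label{eq:dyn}
\dot q_i=v_i+d_i,\qquad \dot v_i=u_i,\qquad \|d_i\|\le \nu/T.
\end{equation}
It measures $v_i$ but not the disturbance $d_i$. The model of \cite{source} has $\nu=0$. We allow $\nu>0$ because otherwise a calibrated agent could navigate forever by integrating its velocity. At a contact $(\{i,j\},s)$, agent $i$ reads
\[
z_{ij}(s)=q_i(s)-q_j(s)+b_i(s)+\zeta_{ij}(s),
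\]
where $b_i$ is its bias and $\zeta_{ij}$ is a reading error. The sum
\[
y_{ij}=z_{ij}+z_{ji}=b_i+b_j+\zeta_{ij}+\zeta_{ji}
\]
does not involve the positions.

\begin{assum}\label{as:fault}
Let $\rho,\delta\ge0$. The \emph{jump times} of each sensor form a Poisson process of rate at most $\rho/T$. Each contact is \emph{corrupted} with probability at most $\rho$. These processes and events are mutually independent. Each $b_i$ is right-continuous and is Lipschitz with constant $\delta/T$ between its jump times. At an uncorrupted contact, $\|\zeta_{ij}\|,\|\zeta_{ji}\|\le\delta/2$.
\end{assum}

Nothing is assumed about the initial biases, the jump sizes or the corrupted readings. They may be chosen by an adversary who knows the algorithm and all the faults. The agents are never told that a fault has occurred.

\begin{assum}\label{as:info}
The agents know $n$, $T$ and their labels, and share a clock. They communicate only at contacts, and do so reliably.
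\end{assum}

The objective is for agent $i$ to compute an estimate $\hat b_i(t)$ of its current bias, and for the network to keep all $q_i-q_j$ small, for as long as possible. The guarantees should not depend on the sizes of the faults. Proposition~\ref{prop:limits} shows that they cannot in general hold forever.

\section{Control Law Design}

The estimates $\hat b_i(t)$ are constructed below for $t\ge3L$. At each later contact, the two agents exchange their estimates and form
\[
\hat z_{ij}=\tfrac12\big(z_{ij}-\hat b_i-z_{ji}+\hat b_j\big)=-\hat z_{ji}.
\]
Fix a gain $\gamma>0$. Set $w_i(r)=0$ for $r\le3n$, and otherwise
\[
w_i(r)=-\gamma\sum\sgn\hat z_{ij}(s),
\]
where the sum is over the contacts of $i$ in window $r$. For $r\ge0$ and $0<\vartheta\le1$, the control is
\begin{equation}\label{eq:control}
u_i(rT+\vartheta T)=-\frac{v_i(rT)}{T}+\frac{6-12\vartheta}{T^2}\,w_i(r).
\end{equation}
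Integration shows that, for $r\ge1$, we have $v_i(rT)=0$ and the control displaces agent $i$ by $w_i(r)$ during window $r+1$.

\subsection{Bias Estimation}
Each agent keeps a \emph{log} of contacts and their sums $y_{ij}$. At a contact, the two agents add the new entry and merge their logs. Entries older than $3L$ are discarded, so a log holds $O(mn^3)$ numbers.

\begin{fact}\label{fact:log}
A contact of window $r$ reaches every log by the end of window $r+n-2$. A log that contains a contact of agent $j$ also contains all earlier contacts of $j$ of age at most $3L$.
\end{fact}

Indeed, an entry starts with two holders and, by connectivity, gains one in every later window until all agents hold it. The second statement holds because logs are merged whole.

The estimator works on graphs called \emph{records}. A record is specified by an interval $[t_0,t]$, a set of contacts, and a \emph{horizon} $t_j$ for each agent. There are two kinds.
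\begin{itemize}
\item For $p\ge1$, the \emph{common record} $\Rec^p$ has the interval $[(p-1)L,pL]$ and all contacts in it. All horizons equal $pL$.
\item For $p\ge1$ and $(p+2)L\le t<(p+3)L$, the \emph{private record} $\Rec_i(t)$ has the interval $[pL,t]$ and those contacts in it that agent $i$ has logged by time $t$. Here $t_i=t$, and for $j\ne i$ the horizon $t_j$ is the time of the last logged contact of $j$.
\end{itemize}
The multiples of $T$ in $[t_0,t]$, together with $t$, are the \emph{grid times}. They divide the record into \emph{slabs}. In each slab, consider the graph formed by the record's contacts on the agents whose horizon is not before the start of the slab. Select a spanning tree in each of its components, by a fixed rule that ignores the readings.

In $\Rec^1$, the trees are selected so that their union is non-bipartite. This is always possible. If a first choice has a bipartite union, Assumption~\ref{as:graph} supplies a contact within one side, and we replace the tree of its window by a tree containing it. That contact closes an odd cycle with any of the unchanged trees.

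The vertices of the record are the pairs $(j,s)$ for which $s\le t_j$ is a grid time or the time of a selected contact of $j$. A \emph{time edge} joins consecutive vertices of one agent. A \emph{contact edge} joins the two vertices of a selected contact. Vertices at times $t_0$ and $t$ are called \emph{bottom} and \emph{top} vertices. Records depend only on the schedule, and have the following properties.
\begin{enumerate}
\item[(R1)] A common record has $n$ slabs, and a private record has at most $3n$. Each slab has at most $4n$ edges. In the first $n$ slabs, the selected forest is a tree on all of $\V$.
\item[(R2)] In every slab but the last, each selected tree either contains all agents or contains an agent whose horizon precedes the end of the slab.
\end{enumerate}
For (R1), a slab has at most $n-1$ contact edges and $n+2(n-1)$ time edges, and the last statement follows from Fact~\ref{fact:log}. For (R2), suppose that all horizons in a tree reach the end of the slab. Then the record includes all contacts of its members in that window, so connectivity forces the tree to span $\V$.

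The coordinates of $\R^m$ are treated separately. Given a record and \emph{anchor values} $a_1,\ldots,a_n$, to \emph{decode} is to minimize
\begin{align}
J(\beta)={}&\sum_{\text{time edges}}|\beta(j,s')-\beta(j,s)|\nonumber\\
&+\sum_{\text{contact edges}}|\beta(j,s)+\beta(l,s)-y_{jl}(s)|\nonumber\\
&+\sum_{j\in\V}|\beta(j,t_0)-a_j|\label{eq:lp}
\end{align}
over real functions $\beta$ on the vertices. This is $\ell_1$ decoding \cite{candes}, and is a linear program of size $O(n^2)$. All agents break ties by the same measurable rule. The estimator has two parts.
\begin{enumerate}
\item At time $(p+1)L$, every agent decodes $\Rec^p$ with anchors $a^{p-1}$ and stores $a^p_j=\beta(j,pL)$ for all $j$. For $p=1$, the last sum in \eqref{eq:lp} is omitted.
\item For $(p+2)L\le t<(p+3)L$, agent $i$ decodes $\Rec_i(t)$ with anchors $a^p$ and sets $\hat b_i(t)=\beta(i,t)$.
\end{enumerate}
By Fact~\ref{fact:log}, all agents can carry out the first part, and they obtain the same $a^p$.

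\subsection{Decoding Errors and Bonds}
We turn sums into differences by passing to a double cover, as is done for signed consensus in \cite{hendrickx}. The \emph{cover} of a record has vertices $(j,s,\pm)$, and $\bar x$ denotes $x$ with its sign reversed. Each time edge lifts to two edges that preserve the sign, and each contact edge lifts to two edges that reverse it. The vertices with a given agent and sign form a path, called a \emph{strand}.

Except in $\Rec^1$, we add a vertex $o$ and join it by an \emph{anchor edge} to the bottom of each of the $2n$ strands. Every cover is connected. For $\Rec^1$, this follows from the odd cycle.

A time edge from $s$ to $s'$ is \emph{faulty} if its sensor has a jump time in $(s,s']$. A contact edge is faulty if its contact is corrupted. The edges of a record are thus faulty independently, each with probability at most $\rho$. Lifts of faulty edges are also called faulty.

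Fix a coordinate and a decoded $\beta$, and define
\[
e(j,s,\pm)=\pm\big(\beta(j,s)-b_j(s)\big),\qquad e(o)=0.
\]
A non-anchor edge $xx'$ is \emph{flat} if $|e(x)-e(x')|\le\delta$. Given $\alpha\ge0$, the two anchor edges of agent $j$ are \emph{wrong} if $|a_j-b_j(t_0)|>\alpha$.

\begin{lem}\label{lem:cut}
Let the cover have at most $N$ non-anchor edges.
\begin{enumerate}
\item[(i)] For every $h>0$, there is $\tau\in[\alpha,\alpha+\delta N/h]$ such that $\partial\{e>\tau\}$ contains at most $h$ flat edges.
\item[(ii)] Let $\tau\ge\alpha$, let $K$ be a component of $\{e>\tau\}$, and let $x\in K$. Put $x'=\bar x$ in $\Rec^1$ and $x'=o$ otherwise. There is an $(x,x')$-bond $S\supseteq K$ with $\partial S\subseteq\partial K$, such that at least half of the edges of $\partial S$ are faulty, wrong or flat.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $\delta=0$, no flat edge lies in such a boundary. Otherwise, each flat edge does so for a set of levels $\tau$ of length at most $\delta$, and we average over $\tau$.

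(ii) Let $\xi_{xx'}$ be the residual of the true biases in the term of \eqref{eq:lp} belonging to the edge $xx'$. Choose its sign so that the term equals $|e(x)-e(x')+\xi_{xx'}|$ for every $\beta$. The convex function
\[
\tilde J(f)=\sum_{xx'}|f(x)-f(x')+\xi_{xx'}|,\qquad f(o)=0,
\]
is unchanged when $f(x)$ is replaced by $-f(\bar x)$. It therefore has a minimizer with $f(\bar x)=-f(x)$. On such functions it equals $2J$. Hence $e$ minimizes $\tilde J$ over all $f$.

Since $e(x')\le0\le\tau$, Proposition~\ref{prop:bond}(ii) gives $S$. Orient the edges of $\partial S$ out of $S$. Each goes from a vertex with $e>\tau$ to one with $e\le\tau$. If it is not faulty, wrong or flat, then the drop in $e$ exceeds $|\xi|$, because $|\xi|\le\delta$ on a non-anchor edge and $|\xi|\le\alpha$ on an anchor edge. Lowering $e$ on $S$ by a small amount reduces each such term by that amount. It raises each other term of $\partial S$ by at most that amount, and leaves the remaining terms unchanged. The claim follows from optimality.
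\end{proof}

\begin{lem}\label{lem:size}
Let $x$ be a top vertex and $S$ an $(x,o)$-bond. Then $S$ contains at most $|\partial S|$ top vertices. If $\partial S$ contains an anchor edge, then $|\partial S|\ge n$.
\end{lem}
\begin{proof}
Every strand that meets $S$ leads to $o$, and so contributes its own time or anchor edge to $\partial S$. This proves the first claim. If $\partial S$ contains an anchor edge, then $S$ connects the bottom to the top and meets every slab. Either each of the first $n$ slabs contains an edge of $\partial S$, or $S$ contains a whole component of the cover of one of them. By (R1), such a component meets $n$ strands.
\end{proof}

The next bound is the central estimate. It is proved in Section V.

\begin{prop}\label{prop:count}
Under Assumption~\ref{as:graph}, let $x$ be a top vertex of the cover of a record.
\begin{enumerate}
\item[(a)] With $o$ and the anchor edges attached, the sum of $2^{-12|\partial S|}$ over all $(x,o)$-bonds $S$ is at most $1$.
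\item[(b)] In the cover of $\Rec^1$ without $o$, the sum of $2^{-63|\partial S|}$ over all $(x,\bar x)$-bonds $S$ is at most $1$.
\end{enumerate}
\end{prop}

\subsection{Main Results}
Put $\rho_0=2^{-1280}$ and
\[
\varepsilon(t)=\delta\Big(64n^2+\frac{512\,t}{T}\Big),\quad
\pi(t)=\frac{\rho}{\rho_0}+\frac{t}{nT}\Big(\frac{\rho}{\rho_0}\Big)^{n/128}.
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:info} hold with $\rho\le\rho_0$. Whatever the motion of the agents and the sizes of the faults, every agent $i$ and every $t\ge3nT$ satisfy
\[
\Pr\big(\|\hat b_i(t)-b_i(t)\|>\varepsilon(t)\big)\le\pi(t).
\]
In particular, if $\delta=0$, then $\hat b_i(t)=b_i(t)$ with probability at least $1-\pi(t)$.
\end{thm}

\begin{rem}
For a fixed $\rho<\rho_0$, the second term of $\pi(t)$ stays negligible for exponentially many windows. The proof does not need the anchors to be correct for all agents. It shows that having seven eighths of them correct is a property that renews itself.
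\end{rem}

\begin{proof}
\emph{Step 1: exceptional events.} Call a nonempty set of $k$ cover edges \emph{heavy} if at least $k/8$ of them are faulty. A heavy set contains lifts of $\lceil k/16\rceil$ distinct faulty edges of the record. Put $\hat\rho=2^{1024}\rho=2^{-256}\rho/\rho_0$. A given set is then heavy with probability at most
\begin{equation}\label{eq:heavy}
2^k\rho^{\lceil k/16\rceil}\le2^{-63k}\hat\rho^{\lceil k/16\rceil}.
\end{equation}
We define three kinds of events, all determined by the locations of the faults.

Let $\Loc_i(t)$ be the event that, in the cover of $\Rec_i(t)$, some lift $x$ of $(i,t)$ has an $(x,o)$-bond with heavy boundary. By \eqref{eq:heavy} and Proposition~\ref{prop:count}(a), $\Pr(\Loc_i(t))\le2\hat\rho$.

Let $\Bad_1$ be the event that, for more than $n/8$ agents $j$, the vertex $x=(j,L,+)$ of the cover of $\Rec^1$ has an $(x,\bar x)$-bond with heavy boundary. By Proposition~\ref{prop:count}(b) and Markov's inequality, $\Pr(\Bad_1)\le8\hat\rho$.

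For $p\ge2$, let $\Bad_p$ be the following event in the cover of $\Rec^p$. There are distinct top vertices $x_1,\ldots,x_l$ and $(x_g,o)$-bonds, $1\le g\le l$, whose boundaries are pairwise disjoint and have a heavy union of more than $n/8$ edges. There are $4^n$ sets of top vertices. For each set, apply \eqref{eq:heavy} to the union and sum over each bond by Proposition~\ref{prop:count}(a). This gives
\[
\Pr(\Bad_p)\le4^n\hat\rho^{\,n/128}=(\rho/\rho_0)^{n/128}.
\]

\emph{Step 2: the anchors.} Fix a coordinate, and put $\alpha_p=16n^2\delta+512n\delta(p-1)$. We claim that, outside $\Bad_1\cup\cdots\cup\Bad_p$,
\begin{equation}\label{eq:anchor}
\big|\{j:\ |a_j^p-b_j(pL)|>\alpha_p\}\big|\le n/8.
\end{equation}
For $p=1$, apply Lemma~\ref{lem:cut}(i) with $\alpha=0$, $N=8n^2$ and $h=1/2$. It gives a level $\tau\le\alpha_1$ crossed by no flat edge. An agent counted in \eqref{eq:anchor} has a top vertex $x$ with $e(x)>\tau$. Lemma~\ref{lem:cut}(ii) then gives an $(x,\bar x)$-bond whose boundary is at least half faulty. Its complement is an $(\bar x,x)$-bond with the same boundary, so the sign of $x$ does not matter. Thus \eqref{eq:anchor} holds outside $\Bad_1$.

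Now suppose that \eqref{eq:anchor} holds for $p-1$ and fails for $p$. Take $\alpha=\alpha_{p-1}$, so that at most $n/4$ anchor edges are wrong. Lemma~\ref{lem:cut}(i) with $h=n/64$ gives a level $\tau\in[\alpha_{p-1},\alpha_p]$. More than $n/8$ top vertices have $e>\tau$. Apply Lemma~\ref{lem:cut}(ii) to every component of $\{e>\tau\}$ containing one of them. The resulting boundaries are disjoint, since distinct components are not adjacent.

Let their union have $k$ edges. By Lemma~\ref{lem:size}, $k>n/8$, so at most $n/64\le k/8$ of these edges are flat. If the union contains an anchor edge, then $k\ge n$. In all cases, therefore, at most $k/4$ of its edges are wrong. At least $k/2-k/8-k/4=k/8$ must be faulty, and so $\Bad_p$ occurs. This proves the claim.

\emph{Step 3: the current estimate.} Let $(p+2)L\le t<(p+3)L$, and assume \eqref{eq:anchor}. In $\Rec_i(t)$, apply Lemma~\ref{lem:cut}(i) with $\alpha=\alpha_p$, $N=24n^2$ and $h=1/2$. It gives a level $\tau\le\alpha_p+48n^2\delta\le\varepsilon(t)$ crossed by no flat edge. If $|\hat b_i(t)-b_i(t)|>\varepsilon(t)$, Lemma~\ref{lem:cut}(ii) gives a bond around a lift of $(i,t)$. As before, at most a quarter of its boundary edges are wrong. At least a quarter are then faulty, and $\Loc_i(t)$ occurs.

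The exceptional events are the same for all coordinates. Their total probability is at most $10\hat\rho+p(\rho/\rho_0)^{n/128}\le\pi(t)$.
\end{proof}

For the closed loop, we assume that the adversary is \emph{non-anticipating}. This means that the faults, biases, reading errors and disturbances are adapted to a filtration $(\mathcal F_t)$, and that the jump times and corruptions after time $t$ are independent of $\mathcal F_t$. The initial states are deterministic, and we put
\[
D_0=\max_{i,j}\|q_i(0)-q_j(0)\|+T\max_i\|v_i(0)\|.
\]

\begin{thm}\label{thm:cons}
Under the hypotheses of Theorem~\ref{thm:main}, let the adversary be non-anticipating. Apply \eqref{eq:control} to \eqref{eq:dyn} with $\gamma>0$ and $\gamma\ge8n\nu$. There are $c_n,C_n>0$, depending only on $n$, such that
\[
\Pr\Big(\max_{i,j}\|q_i(t)-q_j(t)\|>\ell\gamma\Big)\le mC_n\exp(-c_n\ell)+\pi(t)
\]
for all $\ell>0$ and all $t\ge C_nT(1+D_0/\gamma)$ with $\varepsilon(t)\le\gamma$. Moreover, $\|v_i(t)\|\le3n\gamma/(2T)$ for all $t\ge T$.
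\end{thm}

\begin{proof}
The velocity bound follows by integrating \eqref{eq:control}. For the positions we use a drift argument in the manner of \cite{hajek}. Fix a coordinate. Let $\eta_r\in\R^n$ be the vector of positions at time $rT$, centered at its mean and divided by $\gamma$. Let $\mathcal C_r\in\mathcal F_{rT}$ be the event that no $\Bad_p$ with $pn\le r$ occurs. In each window after the first, an agent moves by at most $n\gamma$.

Take a block length $H>3n+1$, to be chosen in terms of $n$, and take $r\ge3n+1$ with $(r+H)T\le t$. Below, $O(1)$ denotes a quantity bounded in terms of $n$ and $H$. The increment $\Delta=\eta_{r+H}-\eta_r$ is $O(1)$. It is produced by the disturbances and by the contacts in windows $r,\ldots,r+H-1$.

For such a contact $(\{i,j\},s)$, let $I=1$ if it is corrupted or if $\Loc_i(s)\cup\Loc_j(s)$ occurs, and let $I=0$ otherwise. Then $\E I\le\rho+4\hat\rho\le1/4$. On $\mathcal C_{r+H}\cap\{I=0\}$, Step 3 above gives
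\[
\hat z_{ij}(s)/\gamma=\eta_{r,i}-\eta_{r,j}+O(1).
\]
Since $\hat z_{ji}=-\hat z_{ij}$, on $\mathcal C_{r+H}$ this contact contributes at most
\[
-(1-2I)|\eta_{r,i}-\eta_{r,j}|+O(1)
\]
to $\eta_r^\top\Delta$. For $\eta_r\ne0$, put $\phi=\eta_r/\|\eta_r\|_2$ and
\[
Y=\frac{H}{8\sqrt n}-\sum(1-2I)|\phi_i-\phi_j|,
\]
where the sum is over these contacts. The first term bounds the effect of the disturbances. On $\mathcal C_{r+H}$ we obtain
\begin{align*}
\|\eta_{r+H}\|_2&\le\|\eta_r\|_2+\phi^\top\Delta+\|\Delta\|_2^2/(2\|\eta_r\|_2)\\
&\le\|\eta_r\|_2+Y+O(1)/\|\eta_r\|_2.
\end{align*}

The variable $I$ depends only on faults in $(s-3L,s]$. It is therefore independent of $\mathcal F_{rT}$ after the first $3n+1$ of these windows. In each window, connectivity gives
\[
n^{-1/2}\le\max_i\phi_i-\min_i\phi_i\le\sum|\phi_i-\phi_j|\le n^2.
\]
Consequently,
\[
\E[Y\mid\mathcal F_{rT}]\le\frac{H}{8\sqrt n}+(3n+1)n^2-\frac{H-3n-1}{2\sqrt n}.
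\]
Choose $H$ so that this is at most $-2$. As $Y$ is bounded, some $c=c(n)\in(0,1)$ satisfies $\E[\exp(c(Y+1))\mid\mathcal F_{rT}]\le1-c/2$.

When $\|\eta_r\|_2$ exceeds a suitable constant, the term $O(1)/\|\eta_r\|_2$ is at most $1$. Otherwise $\|\eta_{r+H}\|_2=O(1)$. Since $\mathcal C_{r+H}\subseteq\mathcal C_r$, the quantity $\Phi_r=\E[\exp(c\|\eta_r\|_2)\mathbf 1_{\mathcal C_r}]$ obeys
\[
\Phi_{r+H}\le(1-c/2)\Phi_r+O(1).
\]
Initially $\|\eta_{3n+1}\|_2=O(1+D_0/\gamma)$. Hence $\Phi_r=O(1)$ at all block ends up to time $t$ after the first $O(1+D_0/\gamma)$ blocks. Apply Markov's inequality at the last of these, and add the bounded motion up to time $t$. Summing over the $m$ coordinates and using $\Pr(\mathcal C_r^c)\le\pi(t)$ completes the proof.
\end{proof}

\section{Counting Bonds and Limits on Calibration}

\subsection{Proof of Proposition~\ref{prop:count}}
We assemble the boundary of a bond in time order from small pieces, joining two pieces only when a contact forces it. Connectivity makes the weight of the pieces contract in every window. A system of marks keeps weight from accumulating on an agent that has many contacts within one window.

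\begin{proof}[Proof of (a)]
Process the anchor edges first, and then the other edges in time order. A time edge is processed at the time of its later end, before any contact edge at that time. A strand is \emph{live} during a slab if it has a vertex at the start of that slab.

At any stage, the \emph{support} $B(A)$ of an edge set $A$ is the set of live strands on which an odd number of the time and anchor edges processed so far belong to $A$. When a contact edge $g$ between strands $\lambda$ and $\mu$ is processed, we say that $A$ \emph{passes} if
\[
|B(A)\cap\{\lambda,\mu\}|+|A\cap\{g\}|
\]
is even, and \emph{fails} otherwise. Label each vertex by the parity of the number of edges of $A$ between it and $o$ along its strand. This labeling shows that $A$ passes at every contact edge if and only if $A=\partial S'$ for some vertex set $S'$ with $o\notin S'$.

\emph{Step 1: the pieces.} A \emph{piece} is a triple $(A,M,\chi)$. Here $A$ is a set of processed edges, $M\subseteq B(A)$ is a set of \emph{marked} strands, and $\chi\in\{0,1\}$. Starting from the empty family, we update a family of pieces by the following rules.
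\begin{enumerate}
\item At an anchor edge $g$, add $(\{g\},\emptyset,0)$.
\item At a time edge $g$ on strand $\lambda$, add $(\{g\},\{\lambda\},0)$.
\item At a contact edge $g$ between $\lambda$ and $\mu$, first take each passing piece in which exactly one of $\lambda,\mu$ is marked, and erase that mark. Then add $(\{g\},\emptyset,0)$, which fails. Finally, replace the failing pieces by all unions of two edge-disjoint failing pieces. A union has $\chi=1$ and keeps those marks of its constituents that lie in its support.
\item Between slabs, erase all marks and set every $\chi$ to $0$.
\end{enumerate}

We claim that, for every $(x,o)$-bond $S$, the set $\partial S$ is the edge set of a final piece. To see this, maintain a partition of the processed edges of $\partial S$ into pieces of the family. At a contact edge, $\partial S$ passes, so an even number of parts fail, and we unite them in pairs.

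Each final part passes at every contact edge $g$, because its edges up to $g$ form a union of parts present just after $g$. It is therefore the boundary of a nonempty set not containing $o$. By Proposition~\ref{prop:bond}(i), this set is $S$, so there is only one part. Since $x\in S$, its support contains the strand of $x$.

\emph{Step 2: the weights.} The contact edges processed so far in the current slab form a forest on the strands, since they lie in the lift of a forest. Let $c(M)$ be the number of its components that meet $M$. During the $r$th slab put $\kappa=2^{-9-(r-1)/n}$, counting the anchor edges with the first slab. Give each piece the weight
\[
\kappa^{|A|}\,2^{|B(A)|+|M|+c(M)+\chi}.
\]
Let $W^\bullet(\lambda)$ be the total weight of the pieces in which $\lambda$ is marked. Let $W^\circ(\lambda)$ be the total weight of those in which $\lambda$ is in the support but unmarked. We prove by induction that, at every stage and for every strand,
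\begin{equation}\label{eq:inv}
W^\bullet(\lambda)\le2^{-5},\qquad W^\circ(\lambda)\le2^{-5}.
\end{equation}
After the anchor edges, $W^\bullet=0$ and $W^\circ=2^{-8}$.

Consider a contact edge between $\lambda$ and $\mu$. The failing pieces have total weight at most $4\cdot2^{-5}+2^{-9}<1/4$. The quantities $|B|$, $|M|$ and $c(M)$ are subadditive, so a union weighs at most twice the product of the weights of its constituents. A strand in the support of a union lies in the support of exactly one constituent, with the same marking. Hence the unions contribute to any $W^\bullet$ or $W^\circ$ at most half of what the failing pieces contributed. Passing pieces do not gain weight. It follows that neither quantity increases on a strand other than $\lambda$ and $\mu$.

A passing piece whose support contains $\lambda$ also contains $\mu$. If both are marked, then $c(M)$ drops by one, because the new edge joins two components of the forest. If exactly one is marked, then $|M|$ drops by one. In either case the weight is at least halved. Thus $W^\bullet(\lambda)$ is at least halved.

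Among the passing pieces that contain both strands, let $U_0$, $U_\lambda$ and $U_\mu$ be the previous total weights of those with neither strand marked, only $\lambda$ marked, and only $\mu$ marked. Let $F$ be the contribution of the failing pieces to $W^\circ(\lambda)$. Before the step, $W^\circ(\lambda)=U_0+U_\mu+F$ and $W^\circ(\mu)\ge U_0+U_\lambda$. The new value of $W^\circ(\lambda)$ is at most
\[
U_0+\tfrac12(U_\lambda+U_\mu+F)\le\tfrac12\big(W^\circ(\lambda)+W^\circ(\mu)\big).
\]
The same reasoning applies to $\mu$, so \eqref{eq:inv} is preserved.

A time edge on $\lambda$ adds $8\kappa\le2^{-6}$ to $W^\bullet(\lambda)$. If it is the first time edge on $\lambda$ in this slab, then $W^\bullet(\lambda)$ was zero. Otherwise a contact edge on $\lambda$ has halved $W^\bullet(\lambda)$ since the preceding time edge. Again \eqref{eq:inv} is preserved.

Between slabs, we claim that every piece with nonempty support loses at least half of its weight. This is clear if $M\ne\emptyset$ or $\chi=1$. A piece made by rule 2 keeps its mark until it fails. So any other piece with nonempty support was present before the first time edge of the slab, and passed at all its contact edges. Its support is therefore a union of trees of the lifted forest. By (R2), either a strand in the support ceases to be live, or $|A|\ge|B(A)|\ge n$. In the first case $|B(A)|$ drops. In the second, the change in $\kappa$ halves the weight. The new $W^\circ$ is thus at most $(W^\bullet+W^\circ)/2$, and the new $W^\bullet$ is zero. This proves \eqref{eq:inv}.

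By (R1), the final value of $\kappa$ is at least $2^{-12}$. Distinct bonds have distinct boundaries. By Step 1, the sum in (a) is at most $W^\bullet+W^\circ$ on the strand of $x$, which is less than $1$.
\end{proof}

\begin{proof}[Proof of (b)]
We count the $(x,\bar x)$-bonds $S$ with $k\ge1$ boundary edges. Throughout, $\partial S$ and $S^c$ refer to the cover without $o$. For the purpose of counting, attach $o$ and the anchor edges.

If $S$ omits a bottom vertex, it is an $(x,o)$-bond of the enlarged graph. If $S^c$ omits one, it is an $(\bar x,o)$-bond. Suppose that $k\ge n/2$, or that one of $S$ and $S^c$ contains no bottom vertex. Then one of them is such a bond with at most $5k$ boundary edges. By (a), there are at most $2\cdot2^{60k}$ sets $S$ of this kind.

Otherwise $k<n/2$, and both $S$ and $S^c$ connect the bottom to the top. One of the first $k+1$ slabs contains no edge of $\partial S$. Its cover has two components, and $S$ contains exactly one of them. Let $\Sigma$ be the set of $n$ strands of that component. There are at most $2(k+1)$ choices for $\Sigma$, and we fix one.

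A strand with no time edge in $\partial S$ lies in $S$ exactly when it belongs to $\Sigma$. Let $A_0$ be the set of anchor edges of those strands for which membership in $\Sigma$ disagrees with membership of the bottom vertex in $S$. Then $|A_0|\le k$.

Repeat the construction of (a) with one extra initial piece $(\emptyset,\emptyset,0)$. Call this piece, and all pieces formed from it, \emph{special}. Define the support of a special piece as the symmetric difference $\Sigma\,\triangle\,B(A)$, and never unite two special pieces. The ordinary pieces are unchanged. By Step 2, the total weight of the special pieces never increases, so it stays at most $2^n$.

With this shifted support, $\partial S\cup A_0$ passes at every contact edge. As in Step 1, it splits into one special piece and possibly some ordinary ones. An ordinary part would be the boundary, in the enlarged graph, of a nonempty set $S'$ not containing $o$. Proposition~\ref{prop:bond}(i), applied without $o$, shows that $S'$ is $S$, $S^c$, or the whole cover. Each of these has at least $n-k>|A_0|$ bottom vertices, and so needs more anchor edges than $A_0$ contains. There are thus no ordinary parts.

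It follows that $\partial S\cup A_0$ is a special piece with at most $2k$ edges and at least $n-k$ strands in its support. Its weight is at least $2^{n-25k}$. Each $\Sigma$ therefore accounts for at most $2^{25k}$ bonds. In total there are at most
\[
2\cdot2^{60k}+2(k+1)2^{25k}\le2^{62k}
\]
bonds with $k$ boundary edges. Summing over $k$ proves (b).
\end{proof}

\subsection{Lower Bounds}
The next result shows what cannot be achieved once the odd cycles have disappeared.

\begin{prop}\label{prop:limits}
Let $m=1$ and $\zeta_{ij}=0$, and let every jump rate equal $\rho/T$, with $0<\rho\le1$. Suppose that there are signs $\sigma_i=\pm1$ such that every contact after time $nT$ joins agents of opposite signs. Let $t=(n+r)T$ with $r\ge1$ an integer, and let $\ell\ge1$.
\begin{enumerate}
\item[(a)] Let $\delta=0$ and $\nu>0$, and let all contacts occur in the first half of their windows. There is a non-anticipating adversary against which every algorithm, even a centralized one, has $\Pr(\hat b_i(t)\ne b_i(t))\ge\rho/10$ and
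\[
\Pr\big(|\hat b_i(t)-b_i(t)|\le\ell\nu\big)\le\frac{2\ell+1}{\sqrt{r(\rho/10)^n}}.
\]
The same upper bound holds for $\Pr(|q_i(t)-q_j(t)|\le\ell\nu)$ when $\sigma_i\ne\sigma_j$.
\item[(b)] If $\nu\ge\delta/2$, no algorithm can guarantee a bias error below $\delta r$ at time $t$, even if all jumps have size zero.
\item[(c)] Let $\delta=0$, and let $\hat b_i(t)$ be a linear function of the sums $y_{jl}$, with coefficients determined by the schedule and $t$. For fixed initial biases and independent standard Gaussian jump sizes,
\[
\Pr\big(|\hat b_i(t)-b_i(t)|\le\ell\big)\le2\ell n/\sqrt{\rho r}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
After time $nT$, the substitution
\begin{equation}\label{eq:gauge}
b_i\mapsto b_i+\sigma_ih,\qquad q_i\mapsto q_i-\sigma_ih/2
\end{equation}
changes no reading and no $v_i$.

(a) In each window after the $n$th, give the first jump of each sensor in the third quarter the size $\pm\nu/2$, with independent fair signs. Give all other jumps size zero. A sensor makes such a jump with probability $1-\exp(-\rho/4)\ge\rho/5$. In the last window no contact follows it, so its sign cannot be inferred. This gives the bound $\rho/10$.

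Call a window \emph{hidden} if all sensors make such a jump, with signs $\psi\sigma_i$ for a common $\psi=\pm1$. In the last quarter of a hidden window, let the disturbance move each $q_i$ by $-\psi\sigma_i\nu/4$. Otherwise let it vanish. The number $N$ of hidden windows is binomial with $r$ trials and success probability at least $(\rho/10)^n$.

Condition on the set of hidden windows, and on all randomness except their signs $\psi$. These signs are independent and fair. By \eqref{eq:gauge} and induction over the contacts, the data and the controls do not depend on them. Each of the two errors is therefore a constant plus $\pm(\nu/2)\sum\psi$. Its possible values are spaced $\nu$ apart, and each has probability at most $(N+1)^{-1/2}$. The result follows from
\begin{equation}\label{eq:jensen}
\E(N+1)^{-1/2}\le\big(\E(N+1)^{-1}\big)^{1/2}\le(\E N)^{-1/2},
\end{equation}
which holds for binomial and for Poisson variables.

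(b) After time $nT$, take $\dot b_i=\pm\sigma_i\delta/T$ and $d_i=\mp\sigma_i\delta/(2T)$. By \eqref{eq:gauge}, the two choices give the same data. Their biases at time $t$ differ by $2\delta r$.

(c) A unit jump of $b_j$ at time $s\in(nT,t)$ changes the estimation error by a deterministic amount $f_j(s)$. By \eqref{eq:gauge}, $\sum_j\sigma_jf_j(s)=-\sigma_i$. So for every $s$, some $j$ has $|f_j(s)|\ge1/n$. The number $N$ of jumps with such a coefficient is Poisson with mean at least $\rho r$. Given the jump times, the error is Gaussian with variance at least $N/n^2$. It lies in $[-\ell,\ell]$ with probability at most $2\ell n(N+1)^{-1/2}$, and \eqref{eq:jensen} completes the proof.
\end{proof}

\begin{rem}
For $\delta=0$, $\nu>0$ and $0<\rho\le\rho_0^2$, Theorem~\ref{thm:main} and part (a) together show that the best calibration lifetime that can be guaranteed over all admissible schedules is $\rho^{-\Theta(n)}$ windows as $n\to\infty$. Part (b) shows that the term of order $\delta t/T$ in $\varepsilon(t)$ is necessary. We do not claim that the term $64n^2\delta$ is optimal.
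\end{rem}

\section{An Illustrative Example}

Let the agents form a path, with each edge making one contact in the first half of every window, in any order. Add a single contact between agents $1$ and $3$ in the first window. This triangle is the only odd cycle that ever occurs. Take $\delta=0$, $\rho=\rho_0/100$, and jump rates equal to $\rho/T$.

A window contains $\rho n$ jumps on average, so fault-free windows are exponentially rare for large $n$. After about $1/\rho$ windows, most sensors are expected to have jumped. The change since the initial calibration is then no longer sparse in the sense of \cite{shi}. Once $t/T\gg n^2/\rho$, Gaussian jumps defeat every estimator that is linear in the sums. Nevertheless, Theorem~\ref{thm:main} gives $\hat b_i(t)=b_i(t)$ with probability at least $0.98$ for each $i$ and each $t$ with
\[
3n\le t/T\le n\cdot100^{\,n/128-1}.
\]
If $\nu>0$, no algorithm can guarantee calibration once $t/T\gg(10/\rho)^n$.

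\section{Conclusion}

One transient odd cycle is enough to track biases that keep jumping, for a time exponential in the size of the network, provided the faults occur independently at a rate below an absolute threshold. This holds on every undirected, jointly connected schedule that does not react to the faults, and for faults of any size. Against non-anticipating adversaries, it yields practical consensus of disturbed double integrators. Open questions include a realistic value for the threshold, an estimator whose memory does not grow with $n$, and the extension to directed or state-dependent sensing.

\end{document}
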